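# THE MAXIMAL ORDER OF NEWTON-LIKE METHODS FOR CONSTRAINED COMPACT FIXED POINT PROBLEMS WITH $m$ SWITCHING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a nonsingular, bound constrained, affine compact fixed point problem on an interval can be solved when its solution has $m$ transversal switching points. For kernels that are smooth in the first variable and Hölder continuous with exponent $\beta\le1$ in the second, the supremum of the worst case r-orders per linear solve is the root $q>2$ of $q^m(q-2)=\beta$. This holds over all deterministic transpose-free methods, even with polynomially many free function evaluations. For smoother kernels we determine the excess over two up to a factor $2+o(1)$ as $m\to\infty$. For one switching point, analytic data, and deterministic methods that see only solutions of reduced problems, the supremum is $(3+\sqrt5)/2$, and it is $3$ for symmetric kernels.

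**Key words.** projected Newton method, active set methods, maximal order, lower bounds

**AMS subject classifications.** 49M15, 65J15, 65R20, 65Y20

## 1. Introduction

This paper concerns the speed with which one can solve

$$\mathcal F(u)=u-\mathcal P(\mathcal K(u))=0 \tag{1.1}$$

on $\Omega=[0,1]$. Here $\mathcal P$ is the pointwise projection onto $[u_{min}(t),u_{max}(t)]$, and $\mathcal K(u)=f+Ku$ with an integral operator $K$.

In finite dimension the projected Newton method of Bertsekas [3] finds a nondegenerate active set in finitely many steps, after which one linear solve finishes an affine problem. Kelley and Sachs [9] pointed out that this should not be expected for a continuum of constraints. They allowed nonlinear $\mathcal K$ and assumed that the active set has finitely many components, at whose ends the bounds are crossed transversally. Their iteration uses one linear solve and three evaluations of $\mathcal K$. On an interval they proved the q-order $1+\bar p/p$, where $\bar p<1$ and $\mathcal K'$ maps $L^p$ to $C$.

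The theory of semismooth Newton methods [7], [11], [12] has since weakened these assumptions and sharpened the rates. For regular kernels and transversal crossings it leads to order two. We know of no published result on the best order that any method can have in this setting.

We show that the best order depends on the number $m$ of switching points. Let $q^*(m,\beta)$ be the supremum of the worst case r-orders per linear solve for kernels with $\beta$ derivatives in the variable of integration. The competing methods, defined in § 4, are deterministic and cannot apply the transpose of $K$. They may use unlimited memory, arbitrary trial sets, bounded weights, arbitrary right hand sides, and polynomially many free evaluations. Our main result is that

$$q^*(m,\beta)\ \text{ is the root } q>2 \text{ of }\ q^m(q-2)=\beta,\qquad 0<\beta\le1. \tag{1.2}$$

Further smoothness helps very little. For $C^\infty$ kernels we prove

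$$1\le (q-2)(q^m-1)\le q,\qquad q=q^*(m,\infty). \tag{1.3}$$

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $q^*(m,1)$ | 2.414 | 2.206 | 2.107 |
| $q^*(m,\infty)$ | 2.618 to 3.414 | 2.247 to 2.481 | 2.118 to 2.223 |

We do not determine $q^*(m,\beta)$ exactly for $\beta>1$. For $m=1$ and analytic data we do find the exact maximal order of pure active set methods. It is $(3+\sqrt5)/2$ in general and $3$ for the symmetric kernels of optimal control.

The closest classical result is that of Brent, Winograd, and Wolfe [4] on the maximal order of scalar root finding with memory. Theorem 5.2 adapts their perturbation argument. Building a problem while the method runs is the resisting oracle technique of [10]. For recent lower bounds on contractive maps with derivative oracles see [8].

Our iteration is a form of Anderson mixing [1]. Such mixing is not expected to improve a quadratically convergent iteration [6]. It does so here because the Newton residuals concentrate at $m$ points, which a weak norm can exploit. Our use of volumes resembles that in [5].

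In § 2 we relate errors to weak norms of residuals. In § 3 we give the iteration, and in § 4 the lower bounds. In § 5 we treat one switching point and a parabolic example. Throughout, $\mathcal K$ is affine and linear solves are exact. We do not consider discretization.

## 2. Frozen Switching Points

We write $\langle\psi,u\rangle=\int\psi u$ and use $|\cdot|$ for the maximum norm on $\mathbb R^m$. The letters $C,c$ denote positive constants. For $0<\beta<\infty$, the space $\Lambda^\beta$ consists of the functions whose derivative of order $\lceil\beta\rceil-1$ is Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Thus $\Lambda^1$ is the Lipschitz class.

Let $J\subset(0,1)$ be a union of $m$ disjoint closed intervals, and let $Y=C(\Omega)\cap C^1(J)$. For a function or measure $r$ supported in $J$, let $\|r\|_*$ be its norm in the dual of $\Lambda^\beta(J)$. It is at most the total variation of $r$.

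**ASSUMPTION 2.1.** *The functions $f$ and $u_{min}<u_{max}$ lie in $Y$. There is a solution $u^*$ such that $v^*=\mathcal K(u^*)$ meets the bounds at exactly $m$ points $\tau_1<\dots<\tau_m$, one interior to each interval of $J$. Each crossing is transversal.*

For $s\in\mathbb R^m$ near $\tau$, the points $s_i$ cut $\Omega$ into $m+1$ intervals. On each of them let $\mathcal P_sv$ be $u_{min}$, $v$, or $u_{max}$, following the pattern of $u^*$. The map $\mathcal P_s$ is affine. Its linear part is multiplication by a characteristic function $\chi_s$.

**ASSUMPTION 2.2.** *$K$ is bounded from $L^\infty$ to $Y$, and $\|Kr\|_Y\le C\|r\|_*$ for $r\in L^\infty$ supported in $J$. The map $I-K\chi_\tau$ is invertible on $C(\Omega)$.*

Both assumptions are in force in §§ 2 and 3. Every $v$ near $v^*$ in $Y$ has $m$ crossing points $\mathcal T(v)$, and

$$\mathcal Pv=\mathcal P_{\mathcal T(v)}v,\qquad |\mathcal T(v)-\tau|\le C\max_i|(v-v^*)(\tau_i)|. \tag{2.1}$$

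The function $\mathcal P_sv-\mathcal P_\tau v$ is supported between the $s_i$ and the $\tau_i$. There it equals, up to sign, the difference of $v$ and the bound being crossed. Hence

$$\|\mathcal P_sv-\mathcal P_\tau v\|_{L^1}\le C|s-\tau|\,\big(|s-\tau|+\|v-v^*\|_Y\big). \tag{2.2}$$

The *reduced problem* at $s$ is the linear system

$$u_s=\mathcal P_sv_s,\qquad v_s=\mathcal K(u_s). \tag{2.3}$$

The semismooth Newton method is the map $s\mapsto\mathcal T(v_s)$. Define

$$r(u)=u-\mathcal P_\tau\mathcal K(u),\qquad R=(I-K\chi_\tau)^{-1}K.$$

Note that $r(u)$ is affine in $u$.

**LEMMA 2.1.** *For all $u$ we have $\mathcal K(u)-v^*=Rr(u)$. There is $\varrho>0$ such that the following hold.*

(a) *If $r(u)$ is supported in $J$, then $\|\mathcal K(u)-v^*\|_Y\le C\|r(u)\|_*$. If also $\|\mathcal K(u)-v^*\|_Y\le2\varrho$, then*
$$\|\mathcal F(u)-r(u)\|_{L^1}\le\min\{\tfrac12\|r(u)\|_*,\ C\|r(u)\|_*^2\}.$$

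(b) *For $s$ near $\tau$, (2.3) has a unique solution. The residual $r(u_s)$ is supported between the $s_i$ and the $\tau_i$, and $\|r(u_s)\|_{L^1}\le C|s-\tau|^2$.*

*Proof.* With $v=\mathcal K(u)$ we have $u-u^*=r(u)+\chi_\tau(v-v^*)$. Applying $K$ gives the identity. The first bound in (a) follows from $R=K+K\chi_\tau R$. By (2.1) and (2.2), $\|\mathcal F(u)-r(u)\|_{L^1}\le C\|v-v^*\|_Y^2$, which gives the second.

Since $\|K(\chi_s-\chi_\tau)\|\le C|s-\tau|$ on $C(\Omega)$, (2.3) is uniquely solvable. We have $r(u_s)=\mathcal P_sv_s-\mathcal P_\tau v_s$. Thus (2.2) and (a) give $\|r(u_s)\|_{L^1}\le C|s-\tau|(|s-\tau|+\|r(u_s)\|_{L^1})$, and (b) follows. $\square$

## 3. The Accelerated Iteration

Fix a memory length $M$. Given $s_n$, let $l=\max(0,n-M+1)$ and proceed as follows.

1. Solve (2.3) at $s_n$, and call the solution $(u_n,v_n)$.
2. Let $\bar u$ minimize $\|\mathcal F(u)\|_*$ over the affine hull of $u_l,\dots,u_n$, subject to $\|\mathcal K(u)-v_n\|_Y\le\varrho$.
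3. Set $s_{n+1}=\mathcal T(\mathcal K(\bar u))$.

Steps 2 and 3 need no evaluation of $\mathcal K$, since $\mathcal K(\sum c_ju_j)=\sum c_jv_j$ when $\sum c_j=1$. We set

$$e_n=s_n-\tau,\qquad r_n=r(u_n),\qquad \kappa_j=\min(\lfloor j/m\rfloor,\beta).$$

Each volume computation in this section and in § 5 takes place in a subspace of bounded dimension of the dual of $\Lambda^\beta(J)$. By John's theorem that subspace has a Euclidean norm uniformly equivalent to $\|\cdot\|_*$, and volumes refer to this norm.

**LEMMA 3.1.** *Let $p<M$ and let $\rho_0\le\dots\le\rho_p$ be small. Let $w_j$ be a measure of total variation at most one, supported within $\rho_j$ of the switching points. Then $\operatorname{vol}(w_0,\dots,w_p)\le C\prod_j\rho_j^{\kappa_j}$.*

*Proof.* Taylor's formula gives $w_j=\sum_{0\le a<\beta}w_{j,a}+w_{j,\beta}$ with $\|w_{j,a}\|_*\le C\rho_j^a$, also for $a=\beta$. For integers $a<\beta$, the term $w_{j,a}$ lies in the span of the $m$ functionals $\delta_{\tau_i}^{(a)}$.

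Expand the exterior product of the $w_j$. A nonzero term uses each order $a<\beta$ at most $m$ times. Its orders, listed increasingly, are therefore at least $\kappa_0,\dots,\kappa_p$. The bound on such a term is largest when the smallest orders go to the smallest $\rho_j$. $\square$

Let $q(m,\beta)$ be the root $q>2$ of

$$q=2+\sum_{j\ge1}\min\{1,(\beta-j+1)_+\}\,q^{-jm}. \tag{3.1}$$

Summation by parts shows that (3.1) is equivalent to $\sum_{j\ge0}(1+\kappa_j)q^{-j-1}=1$. For $\beta\le1$ it reads $q^m(q-2)=\beta$. As $\beta\to\infty$ it becomes $(q-2)(q^m-1)=1$.

**THEOREM 3.2.** *Let Assumptions 2.1 and 2.2 hold and let $1<q<q(m,\beta)$. If $M$ is large enough and $|e_0|$ is small enough, then $|e_{n+1}|\le C|e_n|^2$ and*

$$|e_n|+\|\mathcal Pv_n-u^*\|_{L^\infty}\le C\exp(-cq^n).$$

*Proof.* The element of the affine hull that minimizes $\|r(u)\|_*$ has $\|r(u)\|_*\le\|r_n\|_*\le C|e_n|^2$. It is therefore feasible in step 2. By Lemma 2.1, $\|\mathcal F(u)\|_*$ lies between $\frac12\|r(u)\|_*$ and $\frac32\|r(u)\|_*$ on the feasible set. Since $r(u)$ determines $u$, a minimizer $\bar u$ exists, and

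$$c|e_{n+1}|\le\|r(\bar u)\|_*\le3\operatorname{dist}\big(0,\operatorname{aff}(r_l,\dots,r_n)\big). \tag{3.2}$$

In particular $|e_{n+1}|\le C|e_n|^2\le|e_n|/2$. We may assume that no $e_n$ vanishes.

Fix $n$. For $l<j\le n+1$ let $d_j=\operatorname{dist}(0,\operatorname{aff}(r_l,\dots,r_{j-1}))$. By (3.2) at step $j-1$ we have $|e_j|\le Cd_j$. Hence $\|r_j\|_*\le d_j/4$ for $l<j\le n$.

Let $\sum b_ir_i$ be a best approximation to $r_j$ from the span of $r_l,\dots,r_{j-1}$. Its norm is at least $|\sum b_i|\,d_j$ and at most $2\|r_j\|_*$, so $|\sum b_i|\le1/2$. Dividing $r_j-\sum b_ir_i$ by $1-\sum b_i$ gives

$$d_{j+1}\le2\operatorname{dist}\big(r_j,\operatorname{span}(r_l,\dots,r_{j-1})\big).$$

Also $d_{l+1}=\|r_l\|_*$. We multiply these relations and apply Lemma 3.1:

$$\prod_{j=l+1}^{n+1}|e_j|\le C\operatorname{vol}(r_l,\dots,r_n)\le C\prod_{j=l}^n|e_j|^{2+\kappa_{n-j}}.$$

Cancel the common factors and use $C|e_l|\le1$. For $n\ge M-1$ this leaves

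$$|e_{n+1}|\le\prod_{j=0}^{M-1}|e_{n-j}|^{1+\kappa_j}.$$

Choose $M$ with $\sum_{j<M}(1+\kappa_j)q^{-j-1}\ge1$. Induction gives $-\log|e_n|\ge cq^n$. Finally $\|\mathcal Pv_n-u^*\|_{L^\infty}\le C|e_n|^2$ by Lemma 2.1. $\square$

## 4. Lower Bounds

### 4.1. Problems and Methods

Fix a small $h>0$ and $f\in C^\infty(\Omega)$ with zeros $z_1,\dots,z_m$. We require that $f(t)=\pm(t-z_i)$ on disjoint intervals $|t-z_i|\le4h$ in $(0,1)$, that $|f|\ge4h$ elsewhere, and that $f=1$ on an interval $J_0$. Near $z_i$ we use the coordinate $\xi=f(t)$. Let $u_{min}=0$ and $u_{max}=1+\max|f|$.

Let $0\le\zeta\le1$ be smooth and even, equal to one on $[-1,1]$, and supported in $[-2,2]$. Put $\phi_i(t)=\zeta((t-z_i)/(2h))$.

Let $\|\psi\|_{\Lambda^\infty}=\sup_j\|\psi\|_{C^j}/B_j$. Here $B_0=1$, and $B_j$ grows so fast that translates of $\zeta(t/\rho)$ have norm at most $Ce^{1/\rho}$ and $(\zeta(\xi/h)\xi^a)''$ has norm at most $Ce^a$. This is possible because $a^j\le j!\,e^a$.

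Write $(\varphi\otimes\psi)u=\langle\psi,u\rangle\varphi$. For $0<\beta\le\infty$, the class $\mathcal C(m,\beta)$ consists of the problems (1.1) in which $K$ is a finite sum

$$K=\sum_j\varphi_j\otimes\psi_j,\qquad\sum_j\|\varphi_j\|_{\Lambda^\infty}\|\psi_j\|_{\Lambda^\beta}\le\eta. \tag{4.1}$$

We call the second sum the *weight*. The number $\eta>0$ is fixed and small, so that these problems are contractions and satisfy Assumptions 2.1 and 2.2 uniformly. When $\beta=\infty$ they do so for every finite exponent. The lower bounds below extend to any larger class, including classes of nonlinear problems.

A *method* is a deterministic procedure that knows $f$ and the bounds and learns about $K$ through two kinds of calls.

* In an *evaluation* it names $u\in L^\infty$ and receives $Ku$.
* In a *solve* it names $\theta,w\in L^\infty$ with $|\theta|\le1$ and receives $u$ and $Ku$, where $u=\theta Ku+w$.

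In both cases we call $u$ the *input*. An answer is unchanged if we add to $K$ an operator that annihilates the input. The $N$th output may use $N$ solves and $N_c\le(N+1)^C$ calls in total. All other computation is free.

The reduced problem (2.3) is a solve, and so is the Newton step of [9]. Let $q^*(m,\beta)$ be the supremum of those $q$ for which some method has $L^\infty$ error at most $C\exp(-cq^N)$ for all $N$ and all problems in $\mathcal C(m,\beta)$. Starting from $s_0=(z_1,\dots,z_m)$ with a fixed number of Newton steps, we obtain from Theorem 3.2 that

$$q^*(m,\beta)\ge q(m,\beta). \tag{4.2}$$

### 4.2. Answering the Calls

Fix a method and $N>m$. A number is *moderate* if it is at most $\exp(N^C)$, with $C$ independent of $N$ and of the call. A product of $N_c$ moderate numbers is moderate. Test functions $\psi$ are measured in $\Lambda^\beta$.

We build $K$ while the method runs, always in the form

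$$K=K_0-\sum_{i=1}^m\phi_i\otimes\ell_i,$$

where functions in the range of $K_0$ are supported in $J_0$. For $x\in\mathbb R^m$ with $|x|\le h$ let

$$u^x=(I-K_0)^{-1}\Big(f-\sum_ix_i\phi_i\Big)_+.$$

The *symbol* of $\psi$ is $\hat\psi(x)=\langle\psi,u^x\rangle$. It satisfies $\|\hat\psi\|_{C^2}\le C\|\psi\|_{L^\infty}$. Near $z_i$ we have $u^x=(\xi-x_i)_+$ for $|\xi|\le2h$. So if $g$ is smooth and supported in $[-2h,2h]$, then

$$\text{the test function } g''(\xi)\text{, placed near } z_i\text{, has symbol } g(x_i). \tag{4.3}$$

Let $F_i(x)=x_i-\hat\ell_i(x)$. Then $F$ is within $C\eta$ of the identity in $C^2$. If $F(x)=0$, then $u^x$ is the solution of (1.1).

We keep a space $\Psi$ of test functions, of dimension at most $N^C$, that are orthogonal to all inputs so far. Initially $K=0$, and $\Psi$ is spanned by test functions $(\zeta(\xi/h)\xi^a)''$ with symbols $1$ and $x_i^a$, $1\le a\le D$. The degree $D$ will be $2$ or $N+2$.

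The first lemma shows that evaluations are nearly useless. We copy the values of the test functions to an unused part of $J_0$, where they can be read without seeing the new input.

**LEMMA 4.1.** *At an evaluation one can add to $K_0$ a term of weight at most $\eta/(2N_c)$ that preserves $F$ and all earlier answers. One can then replace $\Psi$ by an isomorphic copy that has the same symbols and is also orthogonal to the new input. The isomorphism has moderate norm.*

*Proof.* Reserve for each call its own subinterval of $J_0$, of length $|J_0|/N_c$. On the present subinterval $u^x=1$, and all test functions used so far vanish.

Let $\psi_1,\dots,\psi_p$ be an Auerbach basis of $\Psi$, so that the vectors and their coordinate functionals have norm one. Cut the subinterval into $p$ equal pieces. In the $j$th piece choose a combination $\varphi_j$ of $N_c+2$ equal disjoint bumps, with largest coefficient of modulus one, that is orthogonal to $1$ and to all inputs, including the new one. The norms of $\varphi_j$ and the number $\|\varphi_j\|_{L^2}^{-1}$ are moderate.

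Add $\mu\sum\varphi_j\otimes\psi_j$ to $K_0$, where $1/\mu$ is moderate and large enough for the weight bound. This term annihilates the earlier inputs. It changes $u^x$ by $\mu\sum\hat\psi_j(x)\varphi_j$, so the old symbols and $F$ are unchanged. The test function $\varphi_j/(\mu\|\varphi_j\|_{L^2}^2)$ has symbol $\hat\psi_j$. We take it as the image of $\psi_j$. $\square$

Number the solves $0,\dots,N-1$. We maintain the following property just before solve $n$, and for $n=N$ at the time of output. Here $C_0$ is a large constant, and the cubes are nested.

**(P$_n$)** The zero $x^n$ of $F$ is the center of a cube $Q_n$ of radius $\epsilon_n$. On $Q_n$, the map $F$ and the symbols of $\Psi$ are polynomials of degree at most $D$. Some $\psi\in\Psi$ of norm at most one has a symbol $y$ with $d:=y(x^n)\ge C_0N\epsilon_n$.

Under (P$_n$) we have $y\ge d/2$ on $Q_n$. We can *move* the zero to any $x\in Q_n$ by the replacement

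$$\ell_i\leftarrow\ell_i+\lambda_i\psi,\qquad\lambda=F(x)/y(x). \tag{4.4}$$

A move preserves all earlier answers. It adds weight at most $C\epsilon_n/d\le\eta/(6N)$. We make at most $3N$ moves, so (4.1) is preserved.

In particular, (P$_N$) provides two problems that give the same answers and whose zeros differ by $\epsilon_N$. For one of them

$$\|\text{output}-u^*\|_{L^1}\ge c\,\epsilon_N. \tag{4.5}$$

We use Markov's inequality: on a cube of radius $\rho$, a polynomial $P$ of degree at most $D$ satisfies $\max|\partial_iP|\le D^2\rho^{-1}\max|P|$.

**LEMMA 4.2.** *Assume (P$_n$). Let $\psi'\in\Psi$ have norm at most one. Suppose that its symbol $g$ and $\nabla g$ vanish at some $\bar x\in Q_n$, and put $\gamma=\max_i|\partial_i^2g(\bar x)|$. Let $u(x)$ be the input of solve $n$ if the zero is first moved to $x$. Then:*

(a) *The functions $u(x)$, $x\in Q_n$, lie in one space of dimension at most $m+1$.*

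(b) *There is a cube $Q'\subset Q_n$ of radius at least $c\epsilon_n/D^2$ with the following property. For each $x\in Q'$, some element of $\Psi$ of norm at most one is orthogonal to $u(x)$ and has a symbol of modulus at least $c\gamma\epsilon_n^2/D^4$ at $x$.*

*Proof.* With $K$ the operator before the move, put $u^0=(I-\theta K)^{-1}w$ and $B\lambda=-(I-\theta K)^{-1}\theta\sum\lambda_i\phi_i$. Then

$$u(x)=u^0+\langle\psi,u(x)\rangle B\lambda,$$

which proves (a). If $\langle\psi,u^0\rangle=0$, then $u(x)=u^0$ and $\psi$ itself serves in (b).

Otherwise $\langle\psi,u(x)\rangle(1-\langle\psi,B\lambda\rangle)=\langle\psi,u^0\rangle\ne0$. Hence $u(x)/\langle\psi,u(x)\rangle$ is affine in $\lambda$, and

$$\sigma(x):=\frac{\langle\psi',u(x)\rangle}{\langle\psi,u(x)\rangle}=a_0+a\cdot\frac{F(x)}{y(x)}$$

with constants $a_0\in\mathbb R$ and $a\in\mathbb R^m$. The test function $(\psi'-\sigma(x)\psi)/(1+|\sigma(x)|)$ has norm at most one and is orthogonal to $u(x)$. Its symbol at $x$ is $z(x)/(1+|\sigma(x)|)$, where $z$ is the polynomial

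$$z=g-a_0y-a\cdot F.$$

Since $|g|\le C\epsilon_n^2\le d/4$, this value has modulus at least $d/8$ if $|\sigma(x)|\ge1$. Otherwise its modulus is at least $|z(x)|/2$.

Choose $i$ attaining $\gamma$. We seek $\mathcal D=\partial_i^2+b\cdot\nabla+b_0$ with $\mathcal DF(\bar x)=0$ and $\mathcal Dy(\bar x)=0$. Eliminating $b$ leaves

$$b_0\big(y-\nabla y\cdot(F')^{-1}F\big)(\bar x)=O(1).$$

The bracket is at least $d/2-C\epsilon_n\ge d/4$. So a solution exists with $|b_0|\le C/d$ and $|b|\le C$. By Markov's inequality,

$$\gamma=|\mathcal Dz(\bar x)|\le CD^4\epsilon_n^{-2}\max_{Q_n}|z|.$$

The same inequality shows that $|z|$ is at least half its maximum on a cube of radius $c\epsilon_n/D^2$. $\square$

After solve $n$ we restrict $\Psi$ to the functions orthogonal to its input. This imposes one linear condition.

### 4.3. Hölder Kernels

**THEOREM 4.3.** *Let $0<\beta<\infty$ and let $q>2$ solve $q^m(q-2)=\beta$. For every method there is $C$ such that, for every $N>m$, the $N$th output has $L^1$ error at least $\exp(-N^Cq^N)$ on some problem in $\mathcal C(m,\beta)$. In particular, (1.2) holds.*

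*Proof.* Take $D=2$. Let $\epsilon_j=1$ for $j<0$, and set

$$\epsilon_0=1/\Gamma,\qquad\epsilon_{n+1}=\epsilon_n^2\,\epsilon_{n-m}^\beta/\Gamma.$$

Here $\Gamma$ is moderate and large compared with the moderate factors below, none of which depends on $\Gamma$. Property (P$_0$) follows from Lemma 4.1 and the symbol $1$.

Assume (P$_n$). Assume also that Lemma 4.2 applies with $\epsilon_{n-m}^\beta/\gamma$ moderate; we verify this below. Let $\mathcal S$ be the span of all earlier inputs and of the space in Lemma 4.2(a). Let $P=2(N_c+m+1)$, so that $\dim\mathcal S\le P/2$.

*New test functions.* Cut the $i$th side of $Q'$ into $P$ cells of length $4\omega$, with centers $\xi_p$. Then $\omega\ge\epsilon_n/N^C$. Consider the $3P$ functions

$$\zeta\Big(\frac{\xi-\xi_p}{\omega}\Big)\Big(\frac{\xi-\xi_p}{\omega}\Big)^a,\qquad a=0,1,2.$$

By (4.3), their combination with coefficient vector $b$ is the symbol of a test function of norm at most $C\omega^{-2-\beta}\|b\|_2$.

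Let $\Pi$ be the orthogonal projector in $\mathbb R^{3P}$ onto those $b$ whose test function is orthogonal to $\mathcal S$. The trace of $I-\Pi$ is at most $P/2$. So for some cell $p=p(i)$, the $3\times3$ diagonal block of $\Pi$ has all eigenvalues at least $1/2$. Any three coefficients for that cell therefore extend linearly to a vector in the range of $\Pi$ of at most twice their norm.

This gives, for each $i$, a three dimensional space of test functions orthogonal to $\mathcal S$. Let $I_i=[\xi_{p(i)}-\omega,\xi_{p(i)}+\omega]$. For every $t\in I_i$, the space contains an element of norm at most $C\omega^{-\beta}$ whose symbol is $(x_i-t)^2$ on $I_i$.

*The answer.* Move the zero to $x^{n+1}=(\xi_{p(i)})_i$, answer the solve, and add these $m$ spaces to $\Psi$. Since $\epsilon_{n+1}\le\omega$, the new symbols are quadratic on $Q_{n+1}\subset Q_n$. Lemmas 4.2(b) and 4.1 give (P$_{n+1}$).

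*The bound on $\gamma$.* Let $n\ge m$. Among the test functions created at solve $n-m$, consider the $m$ dimensional space whose symbols on $Q_n$ are

$$\sum_ib_i(x_i-x_i^n)^2.$$

Only $m-1$ solves have taken place since then, so some element with $|b|=1$ has survived in $\Psi$. By Lemma 4.1, its norm is at most a moderate multiple of $\epsilon_{n-m}^{-\beta}$. After normalization it is the required $\psi'$, with $\bar x=x^n$. For $n<m$ we use the initial test functions in the same way.

The numbers $a_n=\log(\Gamma/\epsilon_n)$ satisfy $a_{n+1}\le2a_n+\beta a_{n-m}$. Hence $a_N\le Cq^N\log\Gamma$, and (4.5) gives the error bound. Together with (4.2) it yields (1.2). $\square$

### 4.4. Smooth Kernels

The bound of Theorem 4.3 deteriorates as $\beta$ grows, because narrow bumps become expensive. We now use only polynomials, with $D=N+2$.

Let $U(x)\in\mathbb R^{1+mD}$ list the monomials $1$ and $x_i^a$, $1\le a\le D$. We identify a vector $y$ with the polynomial $y\cdot U(x)$. Put $U_i^a=\partial_i^aU/a!$. For a multi-index $\nu\in\mathbb N_0^m$ and a subspace $V$, let

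$$Z_\nu(V,x)=V+\operatorname{span}\{U(x),\ U_i^a(x):1\le a\le\nu_i,\ 1\le i\le m\}.$$

Let $G_\nu(V,x)$ be the Euclidean volume of the $m$ vectors $U_i^{\nu_i+1}(x)$ modulo $Z_\nu(V,x)$. We write $\mathbf e_i$ for the unit multi-indices and $\mathbf 1$ for their sum.

The next lemma limits the effect of one linear condition on these volumes.

**LEMMA 4.4.** *Let $V^+=V+\mathbb Rp$, and let $Q$ be a cube of radius $\rho$. If $\epsilon\le\rho/N^C$, with $C$ depending only on $m$, then $Q$ contains a cube of radius $\epsilon$ on which*

$$\frac1{G_\nu(V^+,x)}\le\frac1{G_\nu(V,x)}+\frac1\epsilon\sum_{i=1}^m\frac1{G_{\nu+\mathbf e_i}(V,x)}\qquad\text{for all }|\nu|\le D-2.$$

*Proof.* We omit the argument $V$. For each $Z_\nu$, choose from its spanning vectors a basis for generic $x$. Its Gram determinant is a nonzero polynomial, and it remains a basis wherever that polynomial does not vanish.

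Let $z_\nu(x)$ be the component of $p$ orthogonal to $Z_{\nu+\mathbf 1}(x)$. Its coordinates are polynomials divided by a Gram determinant. Let $P$ be the product of all the Gram determinants and all the nonzero numerators. Its degree is at most $\Delta=N^C$.

Let $x_0$ maximize $|P|$ on $Q$. By Markov's inequality and Taylor's formula, $P$ has no zero in the complex polydisc of radius $\rho'=\rho/(2m\Delta^2)$ about $x_0$. On the polydisc of half that radius, every factor of $P$ therefore has logarithmic partial derivatives bounded by $2\Delta/\rho'$. So $Q$ contains a cube of radius $\epsilon$ on which the chosen bases remain bases and

$$\|\partial_iz_\nu\|\le2\|z_\nu\|/\epsilon.$$

Fix $x$ in this cube. We may assume that the right side of the assertion is finite. Near $x$ there is then a smooth decomposition

$$p=w+\sum_ib_iU_i^{\nu_i+1}+z_\nu,\qquad w\in Z_\nu.$$

Differentiate with respect to $x_i$ and reduce modulo $Z_{\nu+\mathbf 1}$. Since $p$ is constant and $\partial_iw\in Z_{\nu+\mathbf 1}$, we obtain

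$$|b_i|\operatorname{dist}(U_i^{\nu_i+2},Z_{\nu+\mathbf 1})\le\|z_\nu\|/\epsilon.$$

Computing one volume of $m+1$ vectors in two orders gives

$$G_\nu\operatorname{dist}(U_i^{\nu_i+2},Z_{\nu+\mathbf 1})=G_{\nu+\mathbf e_i}\operatorname{dist}(U_i^{\nu_i+1},Z_\nu).$$

Therefore

$$\operatorname{dist}(p,Z_\nu)\le\|z_\nu\|\Big(1+\frac1\epsilon\sum_i\frac{G_\nu}{G_{\nu+\mathbf e_i}}\Big).$$

If $p\in Z_\nu$, then $G_\nu(V^+)=G_\nu$. Otherwise the assertion follows from the identity $G_\nu(V^+)\operatorname{dist}(p,Z_\nu)=G_\nu\|z_\nu\|$. $\square$

**THEOREM 4.5.** *Let $0<\beta\le\infty$ and let $\bar q>2$ solve $(\bar q-2)(\bar q^m-1)=\bar q$. For every method there is $C$ such that, for every $N>m$, the $N$th output has $L^1$ error at least $\exp(-N^C\bar q^N)$ on some problem in $\mathcal C(m,\beta)$. In particular, (1.3) holds.*

*Proof.* We never enlarge $\Psi$. Before solve $n$ its symbols form a space $V_n^\perp$, where $V_0=\{0\}$ and $V_{n+1}=V_n+\mathbb Rp_n$. By Lemma 4.1, unit vectors of $V_n^\perp$ are symbols of test functions of moderate norm.

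Let $A_n(x)$ be the matrix whose columns are the components of the $U_i^2(x)$ orthogonal to $Z_{\mathbf 1}(V_n,x)$. Its leading left singular vector lies in $V_n^\perp$. As a polynomial, this vector vanishes together with its gradient at $x$, and it has a second derivative there of modulus at least $c\|A_n(x)\|$. With $\Gamma$ moderate and large, set

$$\gamma_n=\sup_{Q_n}\|A_n\|\le C,\qquad\epsilon_0=1/\Gamma,\qquad\epsilon_{n+1}=\gamma_n\epsilon_n^2/\Gamma.$$

At solve $n$, apply Lemma 4.2 at a point where $\|A_n\|\ge\gamma_n/2$. Move the zero to the center of $Q'$ and answer. This fixes $p_n$.

The test function of Lemma 4.2(b) permits a second move within a cube of radius $\rho$ inside $Q'$, where $\gamma_n\epsilon_n^2/\rho$ is moderate. Apply Lemma 4.4 to that cube to obtain $Q_{n+1}$, and move the zero to the center of $Q_{n+1}$. With Lemma 4.1 this gives (P$_{n+1}$).

Testing with the polynomials $t\mapsto(t_i-x_i)^{\nu_i+1}$, whose coefficient vectors have norm at most $2^D$, shows that $G_\nu(V_0,x)\ge2^{-mD}$. By induction, Lemma 4.4 gives

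$$G_\nu(V_n,x)\ge2^{-mD}\prod_{j=1}^n\frac{\epsilon_j}{m+1},\qquad x\in Q_n,\quad|\nu|\le N+1-n. \tag{4.6}$$

In particular $\gamma_n>0$, so the construction continues.

Let $x\in Q_N$ and $n+m\le N$. The matrix $A_{n+j}(x)-A_n(x)$ has rank at most $j$. Hence $\gamma_{n+j}$ is at least the $(j+1)$st singular value of $A_n(x)$, and

$$\gamma_n\gamma_{n+1}\cdots\gamma_{n+m-1}\ge G_{\mathbf 1}(V_n,x). \tag{4.7}$$

Put $a_n=-\log\epsilon_n$, $S_n=a_0+\dots+a_n$, and $b_n=a_{n+1}-2a_n\ge0$. By (4.6) and (4.7),

$$b_n+\dots+b_{n+m-1}\le S_n+N^C.$$

For $1\le n\le N$, sum in blocks of length $m$, starting from the top. This gives

$$S_n-2S_{n-1}=a_0+\sum_{j<n}b_j\le\sum_{1\le j\le n/m}S_{n-jm}+L,\qquad L=N^C.$$

Since $2/\bar q+\sum_{j\ge1}\bar q^{-jm}=1$, induction yields $S_n+L\le(S_0+L)\bar q^n$. Now apply (4.5) and (4.2). $\square$

Together, (4.2) and Theorem 4.5 show that for all $1\le\beta\le\infty$,

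$$(1-o(1))\,2^{-m}\le q^*(m,\beta)-2\le(2+o(1))\,2^{-m}\qquad(m\to\infty).$$

## 5. One Switching Point and an Example

The hard kernels of § 4 are not symmetric. We now take $m=1$ and determine the effect of symmetry.

An *active set method* chooses $s_n\in[0,1]$ and an estimate $\hat\tau_n$ of $\tau$ deterministically from the bounds and the solutions of (2.3) at $s_0,\dots,s_{n-1}$. It has no other access to $f$ or $K$. The iteration of § 3 is such a method. For smooth kernels it attains every order below $(3+\sqrt5)/2$.

For symmetric kernels the earlier solves also supply an adjoint correction, in the spirit of dual weighted residuals [2]. We replace step 3 by the following.

3′. Let $\sigma=\mathcal T(\mathcal K(\bar u))$. Choose $b_l,\dots,b_n$ with sum zero to minimize $\|\delta_\sigma-\sum b_j(u_j-\mathcal P_\sigma v_j)\|_*$. Set
$$v^+=\mathcal K(\bar u)-\Big\langle\sum b_jv_j,\mathcal F(\bar u)\Big\rangle,\qquad s_{n+1}=\mathcal T(v^+).$$

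**THEOREM 5.1.** *Let Assumptions 2.1 and 2.2 hold with $m=1$. Let the kernel be symmetric and $C^\infty$ on $\Omega\times J$, and take $\beta=M$. If $|e_0|$ is small, then the modified iteration satisfies $|e_{n+1}|\le C\prod_{j=l}^n|e_j|^2$. Hence every r-order below $3$ is attained for large $M$.*

*Proof.* By induction we may assume $0<|e_{j+1}|\le C|e_j|^2$ for $j<n$. For $l\le j<n$ let $w_j=(r_j-r_n)/e_j^2$. Let $W$ be the span of the $w_j$, and put $\pi=\prod_{j=l}^{n-1}|e_j|$.

Transversality and Lemma 2.1 give, for $0\le a<M$ and a fixed $c_1\ne0$,

$$\int w_j(t)(t-\tau)^a\,dt=c_1e_j^a\Big(\frac1{a+2}+o(1)\Big)\qquad(e_0\to0).$$

In the determinant of the first $n-l$ moments, the term that assigns the lowest powers to the newest errors dominates. Hence

$$\operatorname{vol}(w_l,\dots,w_{n-1})\ge c\prod_{j=l}^{n-1}|e_j|^{n-1-j}.$$

If we adjoin $\delta_\tau$ or $r_n/e_n^2$, then Lemma 3.1 bounds the volume by $C\prod_{j=l}^{n-1}|e_j|^{n-j}$. Dividing, and using the second inequality of (3.2), we obtain

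$$\operatorname{dist}(\delta_\tau,W)\le C\pi,\qquad\|r(\bar u)\|_*\le Cd,\qquad\text{where } d=e_n^2\pi.$$

In particular $|\sigma-\tau|\le Cd$.

If $\sum b_j=0$, then $w=\sum b_jr_j$ lies in $W$ and $Rw=\sum b_jv_j$. Moreover

$$\sum b_j(u_j-\mathcal P_\sigma v_j)=w+(\chi_\tau-\chi_\sigma)Rw,$$

and the last term has norm at most $Cd\|w\|_*$. Also $\|\delta_\sigma-\delta_\tau\|_*\le Cd$. So the minimizer in step 3′ satisfies $\|w\|_*\le C$ and $\|\delta_\tau-w\|_*\le C\pi$.

The operator $R$ is symmetric, and $R=K+K\chi_\tau R$ gives $\|Rr\|_{\Lambda^\beta(J)}\le C\|r\|_*$. By Lemma 2.1,

$$(v^+-v^*)(\tau)=\langle\delta_\tau-w,Rr(\bar u)\rangle+O(d^2)=O(\pi d).$$

Now (2.1) gives the estimate. The order follows as in Theorem 3.2, because $2\sum_{j\ge1}3^{-j}=1$. $\square$

**THEOREM 5.2.** *For every active set method there is a problem with analytic data, satisfying Assumptions 2.1 and 2.2 with $m=1$, on which*

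$$\min(|s_n-\tau|,|\hat\tau_n-\tau|)\ge\exp(-Cq^n)\quad\text{for all }n,\qquad q=\frac{3+\sqrt5}2.$$

*The same holds with $q=3$ for a problem in which $K$ is symmetric and negative semidefinite.*

*Proof.* Let $u_{min}=0$ and $u_{max}=2$, and let $\mathbb D$ be the complex disc $|t-\frac12|<1$. We use functions $f$ and kernels $k$ that are holomorphic on $\mathbb D$ and $\mathbb D^2$ and real for real arguments. We require $|f(t)-t+\frac12|\le\eta$ and $|k|\le\eta$, with $\eta$ small.

For $s\in\mathbb D$ the reduced problem is

$$v_s(t)=f(t)+\int_s^1k(t,t')v_s(t')\,dt'.$$

It is solved by a Neumann series. Let $R_s(t,t')=O(\eta)$ be its resolvent kernel. The function $G(s)=v_s(s)$ equals $s-\frac12+O(\eta)$. It therefore has one zero, the switching point $\tau$, and $G(s)/(s-\tau)=1+O(\eta)$ on $\mathbb D$.

Differentiation gives $\partial_sv_s=-G(s)R_s(\cdot,s)$. So for bounded holomorphic $\ell$,

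$$\frac d{ds}\langle\ell,u_s\rangle=-G(s)(S\ell)(s),\qquad(S\ell)(s)=\ell(s)+\int_s^1\ell(t)R_s(t,s)\,dt. \tag{5.1}$$

The operator $S=I+O(\eta)$ is invertible on $H^\infty(\mathbb D)$.

Suppose that $n\ge1$ queries have been answered and that all $e_j=s_j-\tau$ are nonzero. Put $\kappa=\min_j|e_j|\prod_j|e_j|$ and

$$y(s)=\kappa\Big(1+(s-\tau)\sum_je_j^{-1}\Big)\prod_j\Big(1-\frac{s-\tau}{e_j}\Big).$$

The coefficients of $y$ are bounded by $C^n$, and

$$y(s_j)=0,\qquad y(\tau)=\kappa,\qquad y'(\tau)=0,\qquad y''(\tau)=-\kappa\Big[\Big(\sum e_j^{-1}\Big)^2+\sum e_j^{-2}\Big].$$

Let $\ell=-S^{-1}(y'/G)$. By (5.1) there is a constant $b$ such that $L(u)=\langle\ell,u\rangle+b$ satisfies $L(u_s)=y(s)$. Both $\ell$ and $b$ are bounded by $C^n$.

Replace $\mathcal K$ by $\mathcal K-\lambda\psi L$, where $0\le\lambda\le c_0^n$. We take $\psi=1$ in the general case and $\psi=\ell$ in the symmetric case. Earlier answers are unchanged, because $L(u_{s_j})=0$. For small $c_0$, the changes made at all stages sum to less than $\eta/2$.

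With $\tilde\psi=(I-K\chi_\tau)^{-1}\psi$, the new value of $G$ at the old $\tau$ is

$$-\frac{\lambda\kappa\,\tilde\psi(\tau)}{1+\lambda\langle\ell,\chi_\tau\tilde\psi\rangle}.$$

So the zero moves by at least $c\lambda\kappa|\tilde\psi(\tau)|$. In the general case $\tilde\psi(\tau)\ge\frac12$. In the symmetric case $\tilde\psi(\tau)=(S\ell)(\tau)=-y''(\tau)/G'(\tau)$, and hence $\kappa|\tilde\psi(\tau)|\ge c\prod e_j^2$.

Choose $\epsilon_0$ and $c_2$ small. In the two cases set, respectively,

$$\epsilon_n=c_2^n\,\epsilon_{n-1}\prod_{j<n}\epsilon_j\qquad\text{and}\qquad\epsilon_n=c_2^n\prod_{j<n}\epsilon_j^2.$$

Start from $f=t-\frac12$ and $K=0$. If $|e_j|\ge\epsilon_j$ for all $j<n$, then by continuity in $\lambda$ the zero can be moved to any point of an interval of length $8\epsilon_n$ that ends at the present zero. For $n=0$ we do this by adding a constant to $f$.

Choose a point at distance at least $2\epsilon_n$ from both $s_n$ and $\hat\tau_n$, and then answer the query $s_n$. All later moves total at most $\epsilon_n$. So the induction continues, and the limit problem has both distances at least $\epsilon_n$.

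The two recurrences give $-\log\epsilon_n\le Cq^n$ with $q^2-3q+1=0$ and $q=3$, respectively. In the second case $K$ is a sum of terms $-\lambda\,\ell\otimes\ell$ with $\lambda\ge0$. $\square$

As an example, take the parabolic boundary control problem of [9] with final time one, continuous data, $C^1$ bounds, and the linear boundary law $g(y)=-by$, $b\ge0$. Let $\alpha>0$ be the control cost. Let $(\lambda_j,\varphi_j)$ be the orthonormal eigenpairs of $-\partial_x^2$ with the corresponding homogeneous boundary conditions. Then

$$k(t,t')=-\frac1\alpha\sum_j\varphi_j(1)^2e^{-\lambda_j(2-t-t')}.$$

This kernel is symmetric. It is smooth except for a weak singularity at $(1,1)$. Since $K$ is compact and negative semidefinite, $I-K\chi_\tau$ is invertible.

Assumption 2.2 therefore holds for every $\beta$ whenever Assumption 2.1 does. In that case Theorem 3.2 gives every local r-order below the root of $(q-2)(q^m-1)=1$. For one switching point, Theorem 5.1 gives every r-order below three, with one reduced solve per step.
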